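\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\VMT}{\mathrm{VMT}}

\title{Dual Attainment in Multi-Period Multi-Asset Martingale Optimal Transport for Arbitrary Marginals and Borel Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider martingale optimal transport with several assets and several dates, where the law of each asset is prescribed at each date. We prove that a dual optimizer exists for all marginals in convex order and every real-valued Borel cost with finite optimal value. This removes all three hypotheses of the attainment theorem of Che, Lim and Sun: irreducibility, lower semicontinuity, and domination by integrable functions. The optimizer is a Borel semi-static portfolio. It subhedges outside a set that no calibrated model charges, and it replicates under every optimal model. For irreducible marginals it subhedges on every path. If the cost is integrable under every model, the portfolio has the same price in all models, and a model is optimal exactly when replication holds. We also identify the polar sets, and show that for atomless marginals irreducibility is necessary for subhedging on every path.
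\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) computes the lowest expected payoff of a derivative among the martingale models that agree with quoted vanilla options \cite{BHP}. The dual problem looks for a portfolio of vanilla options and self-financing trading that never pays more than the derivative. \emph{Dual attainment} means that a best such portfolio exists. It then replicates the derivative in every extremal model.

With several assets, option quotes give the law of each asset at each maturity, but no joint law. Che, Lim and Sun \cite[Theorem 3.1]{CLS} proved dual attainment in this setting, for any number $d$ of assets and $N$ of dates. They assume that
\begin{itemize}
\item[(H1)] each pair of consecutive marginals of each asset is irreducible;
\item[(H2)] the cost $c:\R^{Nd}\to\R$ is lower semicontinuous;
\item[(H3)] $|c(x)|\le\sum_{t,i}v_{t,i}(x_{t,i})$ for continuous functions $v_{t,i}$ that are integrable under the marginals.
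\end{itemize}
We show that (H2) and (H3) can be deleted with no loss in the conclusion. Hypothesis (H1) can be deleted too, provided the subhedge is not required on paths that the marginals already exclude.

\paragraph{Contributions.} Theorem \ref{main} gives a dual optimizer for arbitrary marginals and every real-valued Borel cost with finite optimal value. It does not require a primal optimizer to exist. Theorem \ref{complete} gives a complete duality theory for all costs that are integrable under every model. Theorem \ref{sharp} shows that the restriction on paths is the right one.

\paragraph{Organization.} Sections \ref{sec:lit} and \ref{sec:app} discuss earlier work and applications. Section \ref{sec:form} sets up the problem. Section \ref{sec:results} states the results and explains the method. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} lists open questions. All proofs are in Section \ref{sec:proofs}.

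\subsection{Related Literature}\label{sec:lit}

For $(d,N)=(1,2)$, Beiglb\"ock and Juillet \cite{BJ} introduced irreducible components and constructed potentials for continuous costs. Beiglb\"ock, Nutz and Touzi \cite{BNT} introduced the quasi-sure dual problem. They proved duality and attainment for arbitrary marginals and measurable costs with a one-sided integrable bound. Nutz, Stebegg and Tan \cite{NST} extended this to $d=1$ and any $N$. Thus Theorem \ref{complete} for $d=1$ and costs bounded above, and Theorem \ref{sharp}(a) for $d=1$, are due to these authors. Attainment on all paths for one asset is studied in \cite{BLO}. The different problem with prescribed joint laws is studied in \cite{DM}.

For several assets, the attainment theorems of Lim \cite{Lim,Lim2} and of \cite{CLS} assume irreducibility. Che, Das, Lim and Sun \cite[Theorem 3.9]{CDLS} recently added finitely many traded options, and allowed discontinuities on hyperplanes that are null for the marginals. They keep (H1) and (H3). An inequality of the form \eqref{value} below appears there under those assumptions. We know of no earlier attainment theorem for several assets with general reducible marginals or general Borel costs. For Borel costs without a one-sided integrable bound we know of none even for $(d,N)=(1,2)$. The analogous result for classical two-marginal transport with finite nonnegative costs is due to Beiglb\"ock and Schachermayer \cite{BS}.

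Several ideas in our proofs come from earlier work. Duality relative to a fixed reference measure is used in \cite{BLS}. Kellerer's theorem is applied to finite configurations of paths in \cite{BGMS,BJ}. Chaining along overlapping intervals goes back to \cite{BJ}, and normalization by affine functions on components to \cite{BNT,NST}. Nutz, Wiesel and Zhao \cite{NWZ} study the related question of pointwise limits of semi-static payoffs. The main new ingredient here is Lemma \ref{compact}, a compactness statement that involves no integrability.

\subsection{Applications in Quantitative Finance}\label{sec:app}

Each of (H1)--(H3) excludes natural cases. If a nonnegative price has an atom at zero before the last date, as it does when default is possible, then (H1) fails. It also fails if the call prices of two consecutive maturities agree at a strike inside the support. A payoff with barriers, such as an autocallable, is in general neither upper nor lower semicontinuous. A product of two heavy-tailed prices can violate (H3). Our results cover all of these cases, for the lower and the upper price bound alike.

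\section{Problem Formulation}\label{sec:form}

\subsection{Market Setting and Primal Problem}

Fix $d,N\ge1$ and put $\Omega=\R^{Nd}$. A path is $x=(x_1,\dots,x_N)$ with $x_t=(x_{t,i})_{i\in[d]}$. We write $\bar x_t=(x_1,\dots,x_t)$ and $\Delta x_t=x_{t+1}-x_t$, and $X$ is the canonical process. The marginals $\mu_{t,i}$ are probability measures on $\R$ with finite first moments. They increase in convex order: $\mu_{t,i}\preceq_c\mu_{t+1,i}$. Nothing else is assumed about them.

\begin{definition}
A \emph{model} is a law on $\Omega$ under which $X$ is a martingale in its natural filtration and $X_{t,i}\sim\mu_{t,i}$ for all $t,i$. The set of models is $\VMT(\mu)$.
\end{definition}

Models exist by Strassen's theorem \cite{St}. For a Borel function $c:\Omega\to\R$, put
\[
\VMT_c(\mu)=\{\pi\in\VMT(\mu):c\in L^1(\pi)\},\qquad P(c)=\inf_{\pi\in\VMT_c(\mu)}\E_\pi[c].
\]
A \emph{primal optimizer} is a model in $\VMT_c(\mu)$ that attains the infimum. Omitting the models with $\E_\pi[c]=+\infty$ does not change a finite infimum. Maximization is covered by passing to $-c$.

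\subsection{Irreducible Components and Possible Paths}\label{sec:comp}

For a finite measure $m$ on $\R$ let $u_m(b)=\int|y-b|\,m(dy)$. Fix $t<N$ and $i$, which we suppress in the following notation. Let $(I_k)_{k\ge1}$ be the finite or countable family of components of the open set $\{u_{\mu_{t,i}}<u_{\mu_{t+1,i}}\}$. Let $I_0$ be the complement of that set, and let $\mu^k=\mu_{t,i}|_{I_k}$. The pair $(\mu_{t,i},\mu_{t+1,i})$ is \emph{irreducible} if there is exactly one component and $\mu^0=0$.

We use the following result of \cite[Theorem A.4]{BJ}; see also \cite[Definition 2.2, Proposition 2.3]{BNT}. There is a decomposition $\mu_{t+1,i}=\sum_{k\ge0}\nu^k$ with $\nu^0=\mu^0$ and
\begin{equation}\label{irr}
\mu^k\preceq_c\nu^k,\qquad I_k=\{u_{\mu^k}<u_{\nu^k}\}\qquad(k\ge1).
\end{equation}
The measure $\nu^k$ is concentrated on $J_k$, the union of $I_k$ and those of its endpoints that are atoms of $\nu^k$. Every martingale pair $(Y,Y')$ with marginals $\mu_{t,i},\mu_{t+1,i}$ satisfies $Y'=Y$ a.s.\ on $\{Y\in I_0\}$, and $\mathbb P(Y\in I_k,\,Y'\in\cdot)=\nu^k$. By \eqref{irr}, $\mu^k\neq0$, and $\nu^k$ charges both sides of every point of $I_k$.

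Put $J_{t,i}(y)=J_k$ for $y\in I_k$ with $k\ge1$, and $J_{t,i}(y)=\{y\}$ for $y\in I_0$. Define the Borel set
\[
\cV=\{x\in\Omega:\ x_{t+1,i}\in J_{t,i}(x_{t,i})\text{ for all }t<N,\ i\in[d]\}.
\]
A \emph{carrier} is a family $A=(A_{t,i})$ of Borel sets with $\mu_{t,i}(A_{t,i})=1$. We write $\Omega_A=\prod_{t,i}A_{t,i}$ and $\cV_A=\cV\cap\Omega_A$. Every model is concentrated on $\cV_A$, for every carrier $A$.

\subsection{Dual Problem and Financial Interpretation}

A \emph{portfolio} $(\phi,h)$ consists of Borel functions $\phi_{t,i}:\R\to\R$ for $t\le N$ and $h_t=(h_{t,i})_i:\R^{td}\to\R^d$ for $t<N$. Its \emph{payoff} is
\[
G=\phi^\oplus+h\bullet x,\qquad \phi^\oplus(x)=\sum_{t,i}\phi_{t,i}(x_{t,i}),\qquad h\bullet x=\sum_{t<N}h_t(\bar x_t)\cdot\Delta x_t .
\]
The payoff of $(\phi^n,h^n)$ is denoted by $G^n$. If the $\phi_{t,i}$ are integrable and $h$ is bounded, then $\E_\pi[G]=\mu(\phi):=\sum_{t,i}\int\phi_{t,i}\,d\mu_{t,i}$ for every model $\pi$. More generally, if $\E_\pi[G]$ is finite and the same for all models, we call this number the \emph{price} of the portfolio. A portfolio is a \emph{subhedge} of $c$ if $G\le c$ on $\cV_A$ for some carrier $A$. A subhedge that has a price has price at most $P(c)$.

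\section{Main Theoretical Results}\label{sec:results}

\subsection{Known Obstructions to Dual Attainment}

Two relaxations are unavoidable already for $(d,N)=(1,2)$. Optimal potentials $\phi_{t,i}$ need not be integrable. For reducible marginals, an optimal portfolio cannot in general subhedge on all of $\Omega$. See \cite[Section 8]{BNT} for both facts. Our main theorem says that there is no further obstruction.

\subsection{Main Result: Dual Attainment for Arbitrary Marginals and Borel Costs}

\begin{theorem}\label{main}
Let $c:\R^{Nd}\to\R$ be a Borel function such that $P(c)$ is finite. Then there are a portfolio $(\phi,h)$ and a carrier $A$ such that
\begin{equation}\label{sub}
G\le c\quad\text{on }\cV_A,
\end{equation}
and
\begin{equation}\label{value}
G\in L^1(\pi)\quad\text{and}\quad \E_\pi[G]\ge P(c)\qquad\text{for every }\pi\in\VMT_c(\mu).
\end{equation}
In particular, $G=c$ almost surely under every primal optimizer.

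If all pairs $(\mu_{t,i},\mu_{t+1,i})$ are irreducible, then $A$ can be chosen with $\cV_A=\Omega_A$. After redefining $\phi_{t,i}=-\infty$ outside $A_{t,i}$, the inequality $G\le c$ then holds on all of $\R^{Nd}$.
\end{theorem}

Under (H3) the value $P(c)$ is finite, so the theorem contains \cite[Theorem 3.1]{CLS}. As in that paper, the potentials may equal $-\infty$ on null sets. The theorem also describes nearly optimal models, since \eqref{sub} and \eqref{value} give
\[
\E_\pi|c-G|\le\E_\pi[c]-P(c)\qquad\text{for every }\pi\in\VMT_c(\mu).
\]

\subsection{Complete Duality, Polar Sets and Additional Options}

\begin{theorem}\label{complete}
Let $c:\R^{Nd}\to\R$ be Borel and integrable under every model. Then $P(c)$ is finite, and the subhedge of Theorem \ref{main} has price $P(c)$. Hence $P(c)$ is the maximal price of a subhedge, and a model is a primal optimizer if and only if it is concentrated on $\{G=c\}$.
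\end{theorem}

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] A Borel set $B\subset\Omega$ is null under every model if and only if $B\cap\cV_A=\emptyset$ for some carrier $A$.
\item[(b)] Suppose that some pair $(\mu_{t,i},\mu_{t+1,i})$ is not irreducible and that $\mu_{t+1,i}$ is atomless. Then there is a real-valued Borel cost $c$, vanishing on $\cV$, with the following property. No portfolio satisfies both $G\le c$ on some $\Omega_A$ and $G=c$ almost surely under some model.
\end{itemize}
\end{theorem}

By (a), the paths discarded in \eqref{sub} form a polar set, and discarding any other Borel polar set gives nothing more. By (b) and Theorem \ref{main}, for atomless marginals, attainment on all paths holds for every Borel cost with finite value \emph{if and only if} (H1) holds.

The next statement extends the existence of an optimal hedge in \cite[Theorem 3.9]{CDLS}. The multiplier $\alpha$ is found as in that paper.

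\begin{corollary}\label{options}
Let $c:\Omega\to\R$ and $g:\Omega\to\R^m$ be Borel, with $g$ integrable under every model. Let $p$ lie in the relative interior of $K=\{\E_\pi[g]:\pi\in\VMT_c(\mu)\}$. Suppose that $\inf\{\E_\pi[c]:\pi\in\VMT_c(\mu),\ \E_\pi[g]=p\}$ is finite. Then there are $\alpha\in\R^m$, a portfolio and a carrier such that $G+\alpha\cdot(g-p)\le c$ on $\cV_A$, with equality almost surely under every model that attains this infimum.
\end{corollary}

\subsection{Idea of the Proof and Approximating Dual Maximizers}\label{sec:idea}

The proof in \cite{CLS} starts from subhedges that are valid on all paths and bounds them by integration. For a general Borel cost such a starting sequence need not exist, and the integrals may be infinite. We instead ask for the subhedging inequality only approximately, under one reference measure at a time.

Subtract a constant from $c$ so that $P(c)=0$. Let $\cE$ be the linear space of restrictions to $\cV$ of payoffs with $\phi$ and $h$ bounded and $\mu(\phi)=0$. Let $\cR$ be the set of finite Borel measures $\rho$ on $\cV$ with $\int(|c|+|x|)\,d\rho<\infty$. It contains $\VMT_c(\mu)$. Since $c$ is real-valued, \emph{every} finite measure on $\cV$ is equivalent to a member of $\cR$. This fact replaces the growth condition.

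For $\rho\in\cR$, a sequence of portfolios $(\phi^n,h^n)$ is a \emph{$\rho$-approximating dual maximizer} if
\[
G^n|_{\cV}\in\cE\qquad\text{and}\qquad\int(G^n-c)^+\,d\rho\le2^{-n}\qquad\text{for all }n.
\]
This is a condition on the payoffs on $\cV$ only, so the $\phi^n$ need not be bounded.

\begin{proposition}\label{limit}
Let $P(c)=0$. There are real-valued Borel functions $\phi_{t,i}$ with the following property. For every $\rho\in\cR$ there is a $\rho$-approximating dual maximizer such that $\phi^n_{t,i}\to\phi_{t,i}$ $\mu_{t,i}$-a.e.\ for all $t,i$.
\end{proposition}

The limit $\phi$ does not depend on $\rho$. This allows us to construct one trading strategy $h$ for all paths at once. The proposition rests on the following lemma, in which the cost does not appear.

\begin{lemma}\label{compact}
For every model $\pi$ there is a probability $\hat\pi\gg\pi$ on $\cV$, with marginals $\mu_{t,i}$, that has the following property. Let $(\phi^n,h^n)$ be portfolios with
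\[
\sup_nG^n<\infty\quad\hat\pi\text{-a.s.},\qquad\inf_nG^n>-\infty\quad\pi\text{-a.s.}
\]
Then there are portfolios $(\tilde\phi^n,\tilde h^n)$, with the same payoffs on $\cV$, such that $\sup_n|\tilde\phi^n_{t,i}|<\infty$ $\mu_{t,i}$-a.e.\ for all $t,i$.
\end{lemma}

To prove the lemma, we compare a path drawn from $\pi$ with a copy in which one coordinate is resampled inside its component. The comparison forces the corresponding potential to be affine on the component, up to a bounded error. A function that is affine on each component can be moved to the previous date without changing the payoff on $\cV$. We then repeat the argument backward in time.

\section{Examples}\label{sec:ex}

\subsection{Smoothness does not remove the restriction to $\cV$}

For $(d,N)=(1,2)$, compactly supported marginals and a $C^2$ cost, attainment holds on all paths \cite[Corollary 2.3]{BLO}. This fails for two assets, even for a quadratic cost.

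Let $d=N=2$. Let $\mu_{1,1}=\mu_{2,1}$ be uniform on $[0,1]$, and let $\mu_{1,2}=\delta_0$ and $\mu_{2,2}=\frac12(\delta_{-1}+\delta_1)$. In the only model, the first asset is constant and the second takes an independent fair step. The cost $c(x)=(x_{2,1}-x_{1,1})x_{2,2}$ vanishes on $\cV$. Suppose that $G\le c$ on some $\Omega_A$ and $G=0$ almost surely. For $a,b$ in a set of full measure, subtract $G((a,0),(a,\pm1))=0$ from $G((a,0),(b,\pm1))\le\pm(b-a)$. With $\eta_a=h_{1,1}(a,0)$ this gives
\[
\phi_{2,1}(b)-\phi_{2,1}(a)+\eta_a(b-a)\le-|b-a|.
\]
Adding the same inequality with $a,b$ exchanged gives $|\eta_a-\eta_b|\ge2$ for $a\ne b$. This is impossible on an uncountable set.

\subsection{The integrability hypothesis in Theorem \ref{complete} cannot be dropped}

We use the two couplings of \cite[Example 2.6]{PRWW}. Let $N=1$ and $d=3$, and omit the time index. Let each marginal give mass $2^{-k-1}$ to $k\in\{0,1,\dots\}$, and let $c(x)=2^{x_1}+2^{x_2}-2^{x_3+1}$. The functions $c_m(x)=c(x_1\wedge m,x_2\wedge m,x_3\wedge m)$ have mean zero in every model and satisfy $c_m\le c^+$. By Fatou's lemma, $\E_\pi[c]\ge0$ on $\VMT_c(\mu)$. The diagonal model has cost zero, so $P(c)=0$.

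Given $a,b,e$, move a small mass from each of $(a,a,a)$, $(b,b,b)$, $(e,e,e)$ to the three cyclic shifts of $(a,b,e)$. This changes neither the marginals nor the cost. So every point of $\{0,1,\dots\}^3$ is charged by a primal optimizer, and every dual optimizer equals $c$ on this set. Now let $Z$ have the marginal law, and let $\varepsilon$ be an independent fair $\{0,1\}$-valued variable. The law of $(\varepsilon(Z+1),(1-\varepsilon)(Z+1),Z)$ is a model under which $c=1$. It is concentrated on $\{G=c\}$ but is not optimal, and the inequality in \eqref{value} is strict.

\section{Conclusion and Future Work}\label{sec:concl}

For real-valued Borel costs with finite optimal value, dual attainment needs no assumption on the cost or the marginals. Irreducibility matters only for extending the hedge to paths that no model uses.

\paragraph{Future work.} Theorem \ref{main} does not extend to all costs with the value $+\infty$, even for classical transport \cite[Example 5.1]{BGMS}. It would be useful to know which constraints on paths can be allowed. Our proof also needs a marginal for every asset at every date, and we have not treated dates on which some assets have no quoted options.

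\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Standard Tools and Finite Martingales}

We use Lusin's separation theorem (disjoint analytic sets are separated by a Borel set), the Tarski--Seidenberg theorem (projections of semialgebraic sets are semialgebraic), and the following facts. \emph{Forward convex combinations} of $(f^n)$ are elements $g^n\in\operatorname{conv}(f^n,f^{n+1},\dots)$.

\begin{itemize}
\item[(T1)] A sequence of nonnegative measurable functions on a finite measure space has forward convex combinations that converge a.e.\ in $[0,\infty]$ \cite[Lemma A1.1]{DS94}.
\item[(T2)] Let $m_1,\dots,m_r$ be probabilities on $\R$ and let $B\subset\R^r$ be Borel. Either some coupling of the $m_j$ charges $B$, or there are Borel $m_j$-null sets $Z_j$ with $B\subset\bigcup_j\{y:y_j\in Z_j\}$ (\cite{Ke}; \cite[Proposition 2.1]{BGMS}).
\item[(T3)] Under a fixed model, a finite almost sure limit of gains $h^n\bullet X$ is a.s.\ equal to a gain $h\bullet X$ (Stricker's lemma, \cite[Section 6.8]{DS06}).
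\item[(T4)] Under a model, a gain $h\bullet X$ whose positive or negative part is integrable is itself integrable, with mean zero \cite[Theorems 1 and 2]{JS}.
\item[(T5)] Consider any law on $\Omega$ with $\E[\Delta X_s\mid\bar X_s]=0$. Let $b^n,H^n$ be Borel functions of $\bar X_s$. If $\sup_n(b^n+H^n\cdot\Delta X_s)<\infty$ a.s., then $\sup_nb^n<\infty$ a.s.
\end{itemize}
To see (T5), fix a typical history. The set $C=\{\xi\in\R^d:\sup_n(b^n+H^n\cdot\xi)<\infty\}$ is convex and carries the conditional law of $\Delta X_s$, which has mean $0$. Such a set contains $0$. Otherwise it would lie on one side of a hyperplane through $0$, the law would be carried by that hyperplane, and we could induct on the dimension.

A carrier is \emph{stable} if $A_{t,i}\cap I_0\subset A_{t+1,i}$ for all $t<N$ and $i$, where $I_0$ belongs to the step $(t,i)$. Every carrier contains a stable one: going backward in $t$, remove $I_0\setminus A_{t+1,i}$ from $A_{t,i}$. This set is $\mu_{t,i}$-null because $\mu^0\le\mu_{t+1,i}$.

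A finitely supported nonnegative measure $\tau$ on $\Omega$ is \emph{balanced at $(t,i)$} if $\tau(1_{\{\bar x_t=\omega\}}\Delta x_{t,i})=0$ for every $\omega\in\R^{td}$. It is a \emph{finite martingale} if it is balanced at every $(t,i)$ with $t<N$. In that case $\tau(G)=\tau(\phi^\oplus)$ for every portfolio.

Let $A$ be stable. The \emph{successors} of $y\in A_{t,i}$ are the points of $J_{t,i}(y)\cap A_{t+1,i}$. If $y\in I_0$, its only successor is $y$. Otherwise it has successors on both sides. So any given successor is charged by a finitely supported probability on the successors with mean $y$. We run such steps independently for the different assets. This shows that a history obeying the constraints of $\cV_A$ up to date $t$ has a finitely supported martingale continuation in $\cV_A$. It also shows that every path of $\cV_A$ is charged by a finite martingale on $\cV_A$.

\subsection{Compactness and the Static Position}

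\begin{proof}[Proof of Lemma \ref{compact}]
For real sequences, write $a^n\lesssim0$ if $\sup_na^n<\infty$, and $a^n\approx b^n$ if $\sup_n|a^n-b^n|<\infty$.

\emph{Step 1: the measure $\hat\pi$.} For each $s<N$ and $j$, fix a martingale kernel $\kappa_{s,j}$ that sends $\mu_{s,j}$ to $\mu_{s+1,j}$. Let $0\le t<N$ and $i\in[d]$, and let $X\sim\pi$. Given $X$, draw $Z$ as follows. If $t=0$, then $Z\sim\mu_{1,i}$. If $t\ge1$ and $X_{t,i}\in I_k$ with $k\ge1$, then $Z\sim\bar\nu^k:=\nu^k/\nu^k(\R)$. If $t\ge1$ and $X_{t,i}\in I_0$, then $Z=X_{t,i}$. In all cases the unconditional law of $Z$ is $\mu_{t+1,i}$.

Let $Y$ agree with $X$ up to date $t+1$, except that $Y_{t+1,i}=Z$. After date $t+1$, let $Y$ move with the product kernels $\bigotimes_j\kappa_{s,j}$. The law $\pi^{t,i}$ of $Y$ has marginals $\mu_{s,j}$ and is concentrated on $\cV$. It has the martingale property from date $t+1$ on. Let $\hat\pi$ be the average of $\pi$ and the $Nd$ laws $\pi^{t,i}$.

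\emph{Step 2: reduction to one step.} We modify the portfolios for $t=N-1,\dots,0$ in turn, without changing their payoffs on $\cV$. Suppose that $\phi^n_{s,j}\approx0$ holds $\mu_{s,j}$-a.e.\ for all $s\ge t+2$ and all $j$. For $t=N-1$ this is vacuous. Put
\[
G^n_{t+1}=\sum_{s\le t+1}\sum_j\phi^n_{s,j}(x_{s,j})+\sum_{s\le t}h^n_s(\bar x_s)\cdot\Delta x_s .
\]
Then $G^n\approx G^n_{t+1}+\sum_{s=t+1}^{N-1}h^n_s\cdot\Delta x_s$ holds $\hat\pi$-a.s. Apply (T5) for $s=N-1,\dots,t+1$, under $\pi^{t,i}$, and with both signs under $\pi$. We obtain
\begin{equation}\label{trunc}
G^n_{t+1}(Y)\lesssim0\qquad\text{and}\qquad G^n_{t+1}(X)\approx0\qquad\text{a.s.}
\end{equation}

\emph{Step 3: the slopes, for $t\ge1$.} Fix $i$ and a component $I_k$ of the step $(t,i)$. Write $\psi^n=\phi^n_{t+1,i}$ and $H^n=h^n_{t,i}$. Let $\lambda$ be the law of $\omega=\bar X_t$ given $X_{t,i}\in I_k$, and let $q_\omega$ be the conditional law of $X_{t+1,i}$. The mean $x(\omega)$ of $q_\omega$ lies in $I_k$, and $\int q_\omega\,d\lambda=\bar\nu^k$. Subtracting the two relations in \eqref{trunc} gives
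\begin{equation}\label{swap}
\psi^n(z)-\psi^n(y)+H^n(\omega)(z-y)\lesssim0\qquad\text{for }\lambda(d\omega)q_\omega(dy)\bar\nu^k(dz)\text{-a.e.\ }(\omega,y,z).
\end{equation}
Take independent samples $(\omega,y)$ and $(\omega',y')$ from $\lambda(d\omega)q_\omega(dy)$. Then \eqref{swap} applies a.s.\ to $(\omega,y,y')$ and to $(\omega',y',y)$. The sum of the two relations is
\[
(H^n(\omega)-H^n(\omega'))(y'-y)\lesssim0 .
\]
Say that $\omega$ and $\omega'$ \emph{interlace} if $q_\omega\otimes q_{\omega'}$ charges both $\{y<y'\}$ and $\{y>y'\}$. We have shown that
\begin{equation}\label{interlace}
\text{for $\lambda\otimes\lambda$-a.e.\ $(\omega,\omega')$, if $\omega$ and $\omega'$ interlace, then }H^n(\omega)\approx H^n(\omega').
\end{equation}

For $b\in I_k$, let $E_b$ be the set of $\omega$ such that $q_\omega$ charges both $(-\infty,b)$ and $(b,\infty)$. Outside $E_b$ we have $u_{q_\omega}(b)=|x(\omega)-b|$. Hence $\lambda(E_b)>0$, by \eqref{irr}. Any two members of $E_b$ interlace. By \eqref{interlace} and Fubini's theorem, there is a real sequence $\eta_b^n$ with $H^n\approx\eta^n_b$ a.e.\ on $E_b$.

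For some $\delta>0$, the set of $\omega$ such that $q_\omega$ charges both $(-\infty,b-\delta)$ and $(b+\delta,\infty)$ has positive measure. This set lies in $E_b\cap E_{b'}$ whenever $b'\in I_k$ and $|b'-b|<\delta$. So $\eta^n_{b'}\approx\eta^n_b$ for such $b'$. Since $I_k$ is connected, a single sequence $\eta^n$ serves for all $b\in I_k$.

Finally, $q_\omega$ charges both $(-\infty,x(\omega)]$ and $[x(\omega),\infty)$. So $\omega$ interlaces with every member of $E_{x(\omega)}$, which is a set of positive measure. By \eqref{interlace}, $H^n(\omega)\approx\eta^n$ for $\lambda$-a.e.\ $\omega$.

\emph{Step 4: moving the affine part.} Now \eqref{swap} and symmetry give $\psi^n(z)+\eta^nz\approx\psi^n(y)+\eta^ny$ for $\bar\nu^k\otimes\bar\nu^k$-a.e.\ $(y,z)$. Fixing a typical $y$, we find affine functions $a^n_k$ with $\psi^n\approx a^n_k$ $\nu^k$-a.e. The set $J_k\setminus I_k$ has at most two points. They are atoms of $\nu^k$, so $\psi^n-a^n_k$ is bounded in $n$ at these points. After adding to $a^n_k$ an affine function whose coefficients are bounded in $n$, we may assume that $a^n_k=\psi^n$ on $J_k\setminus I_k$.

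Define $\ell^n=a^n_k$ on each $I_k$ with $k\ge1$, and $\ell^n=\psi^n$ on $I_0$. The endpoints of the $I_k$ lie in $I_0$, so $\ell^n=a^n_k$ on all of $J_k$. Let $\dot\ell^n$ be the slope of $a^n_k$ on $I_k$, and $0$ on $I_0$. Then
\[
\ell^n(x_{t+1,i})-\ell^n(x_{t,i})=\dot\ell^n(x_{t,i})\,\Delta x_{t,i}\qquad\text{on }\cV .
\]
Replace $\phi^n_{t+1,i}$, $\phi^n_{t,i}$ and $h^n_{t,i}$ by $\phi^n_{t+1,i}-\ell^n$, $\phi^n_{t,i}+\ell^n$ and $h^n_{t,i}+\dot\ell^n(x_{t,i})$. The payoff on $\cV$ is unchanged. The new $\phi^n_{t+1,i}$ vanishes on $I_0$. It is a.e.\ bounded in $n$ on each $I_k$, where $\mu_{t+1,i}$ coincides with $\nu^k$. Doing this for every $i$ completes the induction step.

\emph{Step 5: the first date.} For $t=0$, \eqref{trunc} gives $\phi^n_{1,i}(z)-\phi^n_{1,i}(y)\lesssim0$ for $\mu_{1,i}\otimes\mu_{1,i}$-a.e.\ $(y,z)$. By symmetry and Fubini's theorem, there are constants $\gamma^n_i$ with $\phi^n_{1,i}\approx\gamma^n_i$ a.e. Since $G^n_1\approx0$ $\pi$-a.s., we have $\sum_i\gamma^n_i\approx0$. Replacing $\phi^n_{1,i}$ by $\phi^n_{1,i}-\gamma^n_i+\frac1d\sum_j\gamma^n_j$ finishes the proof.
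\end{proof}

Subsequences and forward convex combinations of a $\rho$-approximating dual maximizer are again $\rho$-approximating dual maximizers. We use this without further comment.

\begin{lemma}\label{fatou}
Let $P(c)=0$ and $\pi\in\VMT_c(\mu)$. Every $\pi$-approximating dual maximizer has forward convex combinations whose payoffs converge $\pi$-a.s.\ to some $G^\infty\in L^1(\pi)$ with $\E_\pi[G^\infty]\ge0$.
\end{lemma}

\begin{proof}
The function $R=\sum_n(G^n-c)^+$ is $\pi$-integrable. The functions $c+R-G^n$ are nonnegative. They all have expectation $\E_\pi[c+R]$, because members of $\cE$ have mean zero. Apply (T1) and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit}]
\emph{Step 1: approximating dual maximizers exist for every $\rho\in\cR$.} It suffices to show that $c$ lies in the closure of the convex cone $\cE+L^1_+(\rho)$ in $L^1(\rho)$. Indeed, $(G-c)^+\le|G+f-c|$ for $f\ge0$. Suppose that it does not. By the Hahn--Banach theorem there is $g\in L^\infty(\rho)$ with
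\[
g\ge0,\qquad\int Gg\,d\rho=0\quad\text{for all }G\in\cE,\qquad\int cg\,d\rho<0 .
\]
Normalize $g\rho$ to a probability $\sigma$. Testing with $f(x_{t,i})-\int f\,d\mu_{t,i}$ for bounded $f$ shows that $\sigma$ has the prescribed marginals. Testing with $h\bullet x$ for bounded $h$ shows that it is a martingale law. Thus $\sigma\in\VMT_c(\mu)$ and $\E_\sigma[c]<0=P(c)$, a contradiction.

\emph{Step 2: limits exist for every $\rho\in\cR$.} Let $\mathbb L=\prod_{t,i}L^0(\mu_{t,i})$ with the topology of convergence in measure. It is separable and metrizable. Let $S(\rho)\subset\mathbb L$ be the set of limits of sequences $(\phi^n)$ that come from $\rho$-approximating dual maximizers. A diagonal argument shows that $S(\rho)$ is closed. We claim that it is nonempty.

Fix $\pi\in\VMT_c(\mu)$, take $\hat\pi$ from Lemma \ref{compact}, and put
\[
\rho'=\rho+\pi+(1+|c|+|x|)^{-1}\hat\pi\in\cR .
\]
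Take a $\rho'$-approximating dual maximizer. By Lemma \ref{fatou} we may assume that $G^n$ converges $\pi$-a.s.\ to a finite limit. Moreover, $\sup_nG^n\le c+\sum_n(G^n-c)^+<\infty$ holds $\rho'$-a.e., hence $\hat\pi$-a.s. By Lemma \ref{compact} we may assume that $M_{t,i}:=\sup_n|\phi^n_{t,i}|<\infty$ a.e. Apply (T1) to the functions $\phi^n_{t,i}+M_{t,i}$ on the disjoint union of the $Nd$ measure spaces. This gives forward convex combinations along which every $\phi^n_{t,i}$ converges a.e.\ to a finite limit. Since $\rho\le\rho'$, the limit belongs to $S(\rho)$.

\emph{Step 3: a common limit.} The space $\mathbb L$ is second countable and the sets $S(\rho)$ are closed. So there is a sequence $(\rho_m)$ in $\cR$ with $\bigcap_{\rho\in\cR}S(\rho)=\bigcap_mS(\rho_m)$. Choose $\epsilon_m>0$ so small that $\rho_*=\sum_m\epsilon_m\rho_m\in\cR$. For each $m$, a tail of any $\rho_*$-approximating dual maximizer is $\rho_m$-approximating. Therefore
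\[
\emptyset\ne S(\rho_*)\subset\bigcap_mS(\rho_m)=\bigcap_{\rho\in\cR}S(\rho).
\]
Let $\phi$ be a real-valued Borel representative of an element of this set. For each $\rho$, a subsequence turns convergence in measure into convergence a.e.
\end{proof}

\subsection{The Trading Strategy and the Main Theorem}

\begin{lemma}\label{hedge}
Let $A$ be a stable carrier and let $F:\cV_A\to\R$ be Borel. Suppose that $\tau(F)\ge0$ for every finite martingale $\tau$ on $\cV_A$. Then there is a Borel strategy $h$ with $h\bullet x\le F$ on $\cV_A$.
\end{lemma}

\begin{proof}
Number the $r=(N-1)d$ pairs $(t,i)$ with $t<N$ in lexicographic order. For $0\le p\le r$, let $\cT_p$ be the cone of finitely supported nonnegative measures on $\cV_A$ that are balanced at the pairs numbered $p+1,\dots,r$. We construct the $h_{t,i}$ one at a time. Let $F_p$ be $F$ minus the terms $h_{t,i}(\bar x_t)\Delta x_{t,i}$ of the first $p$ pairs. We maintain the property
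\begin{equation}\label{ind}
\tau(F_p)\ge0\qquad\text{for all }\tau\in\cT_p .
\end{equation}
For $p=0$ this is the hypothesis. For $p=r$, Dirac masses give the conclusion.

Assume \eqref{ind} for $p-1$. Let $(t,i)$ be the $p$-th pair, and write $\Delta=\Delta x_{t,i}$. For $\omega\in\R^{td}$, let $\cT_p(\omega)$ consist of the members of $\cT_p$ carried by $\{\bar x_t=\omega\}$. The later pairs have time index at least $t$. So each $\tau\in\cT_p$ is a finite sum of members of the cones $\cT_p(\omega)$, and it suffices to check \eqref{ind} on these cones. If $\tau\in\cT_p(\omega)$ and $\tau(\Delta)=0$, then $\tau\in\cT_{p-1}$, and \eqref{ind} holds for $\tau$ whatever $h_{t,i}(\omega)$ is.

Let $D$ be the Borel set of histories $\omega$ that obey the constraints of $\cV_A$ up to date $t$ and have $x_{t,i}\notin I_0$. For $\omega\notin D$, every $\tau\in\cT_p(\omega)$ has $\tau(\Delta)=0$, and we set $h_{t,i}(\omega)=0$. For $\omega\in D$ put
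\begin{align*}
L(\omega)&=\sup\{-\tau(F_{p-1}):\tau\in\cT_p(\omega),\ \tau(\Delta)=-1\},\\
R(\omega)&=\inf\{\tau(F_{p-1}):\tau\in\cT_p(\omega),\ \tau(\Delta)=1\}.
\end{align*}
Both families are nonempty: move asset $i$ to a successor on the required side, and use martingale steps for everything else. The sum of one measure from each family lies in $\cT_{p-1}$. Hence $-\infty<L\le R<\infty$. By homogeneity, \eqref{ind} holds for $p$ as soon as $L\le h_{t,i}\le R$ on $D$.

It remains to make a Borel choice. For rational $a$, the sets $\{R<a\}$ and $\{L>a\}$ are disjoint. They are analytic, because each is a countable union, over the number of atoms of $\tau$, of projections of Borel sets. Choose a Borel set $C_a\supset\{R<a\}$ that is disjoint from $\{L>a\}$. Then $h_{t,i}(\omega)=\inf\{a\in\mathbb Q:\omega\in C_a\}$ is Borel and lies between $L$ and $R$ on $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
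We may assume that $P(c)=0$. Take $\phi$ from Proposition \ref{limit} and put $F=c-\phi^\oplus$.

\emph{Step 1: the subhedge.} For $m\ge1$, let $B_m$ be the set of $(x^1,\dots,x^m)\in\cV^m$ for which there is $w\in\R^m_+$ such that $\tau=\sum_lw_l\delta_{x^l}$ is a finite martingale with $\tau(F)<0$. In terms of the $x^l$ and the numbers $F(x^l)$, the existence of $w$ is a semialgebraic condition. So $B_m$ is Borel.

Suppose that $\gamma(B_m)>0$ for a law $\gamma$ on $\Omega^m$ under which $x^l_{t,i}\sim\mu_{t,i}$ for all $l,t,i$. Choose $\rho\in\cR$ equivalent to the measure $\sum_l\gamma(B_m\cap\{x^l\in\cdot\})$, and take the corresponding sequence from Proposition \ref{limit}. The one-dimensional marginals of $\rho$ are absolutely continuous with respect to the $\mu_{t,i}$. Therefore, $\rho$-a.e.,
\[
(\phi^n)^\oplus\to\phi^\oplus\qquad\text{and}\qquad\limsup_nG^n\le c .
\]
So there is a point of $B_m$ whose $m$ paths all have both properties. For its finite martingale $\tau$,
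\[
\tau(\phi^\oplus)=\lim_n\tau((\phi^n)^\oplus)=\lim_n\tau(G^n)\le\tau(c).
\]
This contradicts $\tau(F)<0$.

By (T2), each $B_m$ is therefore covered by null sets of the $mNd$ coordinates. Removing all these countably many null sets, we find a stable carrier $A$ such that $\tau(F)\ge0$ for every finite martingale on $\cV_A$. Lemma \ref{hedge} gives $h$ such that $G=\phi^\oplus+h\bullet x$ satisfies \eqref{sub}.

\emph{Step 2: the value.} Let $\pi\in\VMT_c(\mu)$. By Proposition \ref{limit} with $\rho=\pi$ and Lemma \ref{fatou}, there are portfolios with $\phi^n\to\phi$ a.e.\ and $G^n\to G^\infty$ $\pi$-a.s. Here $G^\infty\in L^1(\pi)$ and $\E_\pi[G^\infty]\ge0$. Then $h^n\bullet X\to G^\infty-\phi^\oplus$. By (T3), $G^\infty=\phi^\oplus+h^\pi\bullet X$ a.s.\ for some strategy $h^\pi$. Hence
\[
(h-h^\pi)\bullet X=G-G^\infty\le c-G^\infty\in L^1(\pi).
\]
By (T4), $G$ is integrable and $\E_\pi[G]=\E_\pi[G^\infty]\ge0$. This is \eqref{value}. If $\pi$ is a primal optimizer, then $c-G\ge0$ has expectation at most zero, so $G=c$ a.s.

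\emph{Step 3: irreducible marginals.} If every pair is irreducible, shrink $A$ so that $A_{t,i}\subset I_1$ and $A_{t+1,i}\subset J_1$ for the unique component of each step $(t,i)$. These sets have full measure, and then $\Omega_A\subset\cV$.
\end{proof}

\subsection{Complete Duality}

The next lemma extends the generalized integral of \cite[Section 4]{BNT} and \cite[Section 4]{NST} to several assets. Its proof uses their method of convex envelopes.

\begin{lemma}\label{price}
If a payoff $G$ is nonnegative on $\cV_A$ for some carrier $A$, then $\E_\pi[G]\in[0,\infty]$ is the same for all models.
\end{lemma}

\begin{proof}
Take $A$ stable. Going backward in time, define functions on $A_{t,i}$ with values in $[-\infty,\infty)$ by
\[
U_{N,i}=\phi_{N,i},\qquad W_{t,i}(y)=\inf_p\,p(U_{t+1,i}),\qquad U_{t,i}=\phi_{t,i}+W_{t,i}.
\]
Here $p$ ranges over the finitely supported probabilities on the successors of $y$ with mean $y$. Then $U_{1,i}(y)$ is the infimum of the mean of $\sum_t\phi_{t,i}$ over the finitely supported martingales of asset $i$ that start at $y$ and move to successors. A product of such laws is a finite martingale on $\cV_A$. Hence
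\[
\sum_iU_{1,i}(x_{1,i})\ge0\qquad\text{on }\prod_iA_{1,i}.
\]
In particular, each $U_{1,i}$ is finite and bounded below. Since every successor is charged by some $p$, all the $U_{t,i}$ and $W_{t,i}$ are finite along every path of $\cV_A$.

Fix $t<N$ and $i$. On $I_0\cap A_{t,i}$ we have $W_{t,i}=U_{t+1,i}$. On $I_k\cap A_{t,i}$, the function $W_{t,i}$ agrees with the convex hull $\chi_k$ of the restriction of $U_{t+1,i}$ to $J_k\cap A_{t+1,i}$. Some path of $\cV_A$ passes through $I_k$, so the convex function $\chi_k$ is finite on $I_k$. By backward induction, all the $U_{t,i}$ and $W_{t,i}$ are Borel. Extend $\chi_k|_{I_k}$ continuously to $J_k$. The extension is finite and is at most $U_{t+1,i}$ on $J_k\cap A_{t+1,i}$.

Let $W'_{t,i}$ be the right derivative of $\chi_k$ on $I_k$, and $0$ on $I_0$. Along paths of $\cV_A$, with $y=x_{t,i}$ and $z=x_{t+1,i}$, put
\[
g_{t,i}=U_{t+1,i}(z)-W_{t,i}(y)-W'_{t,i}(y)(z-y).
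\]
This vanishes if $y\in I_0$. If $y\in I_k$, then, with $\chi_k''$ the second derivative measure,
\[
g_{t,i}=(U_{t+1,i}-\chi_k)(z)+\int_{I_k}\big[(z-b)^+-(y-b)^+-1_{\{y\ge b\}}(z-y)\big]\,\chi_k''(db).
\]
The first term and the integrand are nonnegative. By Tonelli's theorem, the martingale property and Section \ref{sec:comp}, every model satisfies
\[
\E_\pi[g_{t,i}]=\sum_{k\ge1}\Big(\int(U_{t+1,i}-\chi_k)\,d\nu^k+\frac12\int_{I_k}(u_{\nu^k}-u_{\mu^k})\,d\chi_k''\Big).
\]
So the nonnegative function $\tilde G=\sum_iU_{1,i}(x_{1,i})+\sum_{t<N}\sum_ig_{t,i}$ has the same expectation under all models. The sum telescopes to $\tilde G=\phi^\oplus-\sum_{t<N}\sum_iW'_{t,i}(x_{t,i})\Delta x_{t,i}$. Thus $G-\tilde G$ is a trading gain on $\cV_A$. If $G$ or $\tilde G$ is $\pi$-integrable, this gain is bounded on one side by an integrable function, and (T4) gives $\E_\pi[G]=\E_\pi[\tilde G]$. Otherwise both expectations are infinite.
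\end{proof}

\begin{proof}[Proof of Theorem \ref{complete}]
If there were models with $\E_{\pi_n}|c|\ge2^n$, then $c$ would not be integrable under the model $\sum_{n\ge1}2^{-n}\pi_n$. So $\sup_\pi\E_\pi|c|<\infty$, and both $P(c)$ and $P(-c^+)$ are finite. Apply Theorem \ref{main} to $c$ and to $-c^+$. We obtain payoffs $G$ and $G'$, integrable under all models, with $G\le c$ and $G'\le-c^+$ on a common set $\cV_A$. The payoffs $-G'$ and $-G'-G$ are nonnegative on $\cV_A$. By Lemma \ref{price} both have a price, so $G$ has a price. This price is at least $P(c)$ by \eqref{value}, and at most $P(c)$ by \eqref{sub}. Finally, $\E_\pi[c]-P(c)=\E_\pi[c-G]$ vanishes exactly when $G=c$ $\pi$-a.s.
\end{proof}

\subsection{Polar Sets, Necessity of Irreducibility and Additional Options}

\begin{lemma}\label{rigid}
Suppose that $G\le0$ on $\cV_A$ and that $G=0$ a.s.\ under some model. Then $G=0$ on $\cV_{A'}$ for some stable carrier $A'\subset A$.
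\end{lemma}

\begin{proof}
The measure $\hat\pi$ of Lemma \ref{compact} is concentrated on $\cV_A$, so that lemma applies to $(n\phi,nh)$. It gives portfolios $(\tilde\phi^n,\tilde h^n)$ with payoffs $nG$ on $\cV$, and a stable carrier $A'\subset A$ on which the $\tilde\phi^n_{t,i}$ are pointwise bounded in $n$. If $\tau$ is a finite martingale on $\cV_{A'}$, then $n\tau(G)=\tau((\tilde\phi^n)^\oplus)$ is bounded, so $\tau(G)=0$. Every path of $\cV_{A'}$ is charged by such a $\tau$, and $G\le0$ there. Hence $G=0$ on $\cV_{A'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) The condition is sufficient because every model is concentrated on $\cV_A$. Conversely, let $B$ be null under every model. For $c=-1_B$ we have $P(c)=0$, and every model is optimal. Theorem \ref{main} gives $G\le-1_B$ on some $\cV_A$, with $G=0$ a.s.\ under every model. By Lemma \ref{rigid}, $G=0$ on some $\cV_{A'}\subset\cV_A$. Hence $B\cap\cV_{A'}=\emptyset$.

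(b) We will take $c(x)=c_0(x_{t,i},x_{t+1,i})$, where $c_0\le0$ and $c_0(y,z)=0$ for $z\in J_{t,i}(y)$. Suppose that $G\le c$ on $\Omega_A$ and that $G=c$ a.s.\ under some model. By Lemma \ref{rigid} we may assume that $A$ is stable and $G=0$ on $\cV_A$. Call $y$ \emph{visited} if $y=x_{t,i}$ for some $x\in\cV_A$. Every Borel set of positive $\mu_{t,i}$-measure contains a visited point.

For each $z\in A_{t+1,i}$, fix a finitely supported martingale $\tau_z$ of asset $i$ that starts at $z$ on date $t+1$ and moves to successors. Put $U(z)=\tau_z(\sum_{s>t}\phi_{s,i})$. For each visited $y$, fix a history up to date $t$ of a path in $\cV_A$ with $x_{t,i}=y$. Fix also finitely supported martingale continuations of the other assets through successors. Let asset $i$ jump to $z$ and then follow $\tau_z$, independently of the others. All later gains, and the gains of the other assets from date $t$ to $t+1$, have mean zero. So the mean of $G$ is $a_y(z)+U(z)$, where $a_y$ is affine. The paths lie in $\Omega_A$, and they lie in $\cV_A$ if $z\in J_{t,i}(y)$. Hence, for all $z\in A_{t+1,i}$,
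\begin{equation}\label{onestep}
a_y(z)+U(z)\le c_0(y,z),\qquad\text{and}\qquad a_y(z)+U(z)=0\quad\text{if }z\in J_{t,i}(y).
\end{equation}

Suppose first that the step has two distinct components $I_1$ and $I_2$. Since $\mu_{t+1,i}$ is atomless, it charges $I_2$. There is then a finite Borel function $f\ge0$ that is not $\mu_{t+1,i}$-essentially bounded on some bounded subset of $I_2$. Take $c_0(y,z)=-1_{I_1}(y)1_{I_2}(z)f(z)$. For visited points $y\in I_1$ and $y'\in I_2$, \eqref{onestep} gives $f\le a_{y'}-a_y$ on $I_2\cap A_{t+1,i}$. The right side is affine, which is a contradiction.

Otherwise there is at most one component, and reducibility means that $\mu^0\ne0$. Since $\mu^0\le\mu_{t+1,i}$ is atomless, $I_0$ contains uncountably many visited points. They lie in $A_{t+1,i}$ by stability. Take $c_0(y,z)=-1_{I_0}(y)1_{\{z\ne y\}}$, and let $\eta_y$ be the slope of $a_y$. For distinct visited points $y,z\in I_0$, \eqref{onestep} gives $U(z)-U(y)+\eta_y(z-y)\le-1$. Adding the same inequality with $y,z$ exchanged gives $(\eta_y-\eta_z)(z-y)\le-2$. But among uncountably many points $(y,\eta_y)$ in the plane, two are at distance less than $1$. This is again a contradiction.
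\end{proof}

\begin{proof}[Proof of Corollary \ref{options}]
The function $v(q)=\inf\{\E_\pi[c]:\pi\in\VMT_c(\mu),\ \E_\pi[g]=q\}$ is convex on $K$ and finite at the relative interior point $p$. So it has a subgradient $\alpha$ at $p$ \cite[Theorems 7.2 and 23.4]{Ro}. The cost $\tilde c=c-\alpha\cdot(g-p)$ is integrable under the same models as $c$, and $P(\tilde c)=v(p)$. Every constrained minimizer is a primal optimizer for $\tilde c$. Apply Theorem \ref{main} to $\tilde c$.
\end{proof}

\end{document}
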